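\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\bi{\mathbf i}\def\bv{\mathbf v}\def\bx{\mathbf x}\def\bc{\mathbf c}
\def\bw{\mathbf w}\def\bz{\mathbf z}\def\bu{\mathbf u}
\def\rea{\mathbb R}\def\com{\mathbb C}\def\jj{\mathrm j}
\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cI{\mathcal I}\def\cJ{\mathcal J}
\def\cA{\mathcal A}\def\cH{\mathcal H}\def\cF{\mathcal F}\def\cL{\mathcal L}
\def\cY{\mathcal Y}\def\cS{\mathcal S}\def\cE{\mathcal E}\def\cK{\mathcal K}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Globally Exponentially Convergent Sensorless Observer\\ with Unrestricted Gains for the Rotating IPMSM}
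\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi, Ortega, Choi and Nam \cite{YI} proposed a flux observer for the interior permanent magnet synchronous motor. They stated its global exponential convergence under three restrictions: slow filters, small anisotropy, and persistency of excitation of a two-dimensional regressor. We remove the first two restrictions and show that the third has to be replaced, since no observer converges on all the trajectories admitted in \cite{YI}. Our observer converges globally and exponentially for {\em all} positive gains, at an assignable rate, and tolerates small measurement and parameter errors. It requires that current and speed be bounded, that the $d$-axis active flux stay above a positive constant, and that the rotor sweep one electrical turn in every time window of some fixed length. Under these hypotheses a full turn cannot be replaced by any smaller angle. The design rests on an {\em exact} linear regression whose excitation follows from rotation alone. We also prove that, under the original hypotheses of \cite{YI}, a linear matrix inequality of size nine returns the exact flux after a finite time whenever the measurements determine it.
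\end{abstract}

\section{Introduction}

A sensorless drive has to recover the rotor angle from stator currents and voltages. Flux observers do this without a mechanical model: Faraday's law gives the stator flux up to a constant vector, and the magnetic relation between flux and current is used to find that vector.

For the surface-mounted permanent magnet synchronous motor this relation confines the flux to a known circle. That fact is behind the gradient observer of \cite{ORT11}, its global version obtained by convexification in \cite{MAL12}, and the adaptive version in \cite{BER18}. For the interior permanent magnet synchronous motor (IPMSM) the circle becomes a lima\c{c}on, a quartic curve whose shape changes with the current. Write $L_0$ for the difference of the two inductances, $\bi$ for the current and $\psi_m$ for the magnet flux. The curve is convex only if $2|L_0\bi|\le\psi_m$, and it has an inner loop if $|L_0\bi|>\psi_m$.

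Several observers have been proposed for the IPMSM. Choi {\em et al.} \cite{CHOI} derived a perturbed linear regression and proved ultimate boundedness of the error. Malaiz\'e and Praly \cite{MAL20} gave a globally convergent design.\footnote{As we recall it, \cite{MAL20} uses the lima\c{c}on and relies on its convexity. We were not able to re-examine that report, and we claim no novelty for the constraint itself.} A locally convergent adaptive scheme is given in \cite{VER}, and ultimate bounds under parameter mismatch in \cite{ZHOU}. Ortega {\em et al.} \cite{ORT21} compensated the perturbation in the regression. They stated global exponential convergence for $|L_0\bi|<\psi_m$, a persistently exciting (PE) regressor, a small adaptation gain and a small filter bandwidth. The work closest to ours is \cite{YI}, where Kreisselmeier's regressor extension \cite{KRE} is used to free the adaptation gain, while the other restrictions remain.

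Very recently, Yi {\em et al.} \cite{YI27} designed algebraic observers for systems with polynomial outputs and applied them to the surface-mounted motor. They treat each monomial of the state as a separate unknown and assume that the resulting regressor is exciting. For the lima\c{c}on this assumption fails in ordinary steady-state operation; see Remark~\ref{rem:rank}.

The contributions of this paper are the following.
\begin{itemize}
\item We give an observer that converges globally and exponentially for all gains, with no bound on $|L_0\bi|/\psi_m$ (Proposition~\ref{prop:main}). The hypotheses are bounded current and speed, a $d$-axis active flux bounded below by a positive constant, and one electrical turn per time window. The rate is assignable, and small persistent errors in the data cause proportionally small estimation errors.
\item Under the hypotheses of \cite{YI}, which do not require full turns, we compute the convex hull of all fluxes compatible with the measurements (Proposition~\ref{prop:lmi}). The estimate is exact after a finite time for every measurement record on which global convergence is possible at all.
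\item We show that the hypotheses of \cite{ORT21,YI} admit indistinguishable trajectories, so the global convergence statements made there need an additional assumption. We also show that the full turn in Proposition~\ref{prop:main} cannot be shortened (Proposition~\ref{prop:ex}).
\end{itemize}

The idea is to multiply the quartic constraint by each of its own nine monomials. This raises the number of unknowns from $8$ to $24$, but it raises the number of equations enough that one turn of the rotor determines all of them, however the current varies during the turn.

Multiplying polynomial equations by monomials is Macaulay's classical method, and Lemma~\ref{lem:alg} below is an argument of Cayley--Bacharach type \cite{EGH}. Positive semidefinite moment matrices were used to isolate real solutions in \cite{LLR}; see \cite{BLE} for their link with the Cayley--Bacharach relations. Our filter is the Gramian equation of Kalman-like observers \cite{HAM}, which is a form of Kreisselmeier's extension for moving states (see also \cite{YI27}). The mixing step comes from \cite{ARA}. What is new is the proof that these tools, at one fixed degree, solve the IPMSM problem.

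\begin{center}
\fbox{\small\begin{tabular}{ll}
\multicolumn{2}{c}{\bf Nomenclature}\\[2pt]
$\bv,\bi,\lambda\in\rea^2$ & voltage, current and flux of the stator, in the stationary frame\\
$\theta\in\rea$, $\bc(\theta)$ & unwrapped electrical angle, and $\col(\cos\theta,\sin\theta)$\\
$R$, $\psi_m>0$ & resistance and magnet flux\\
$L_d,L_q>0$ & inductances, with $L_0:=L_d-L_q$ and $L_s:=(L_d+L_q)/2$\\
$\bu,\ \bw$ & the measured signals $\bv-R\bi$ and $L_0\bi$\\
$\jj$ & imaginary unit\\
$\tilde{(\cdot)}$ & estimate minus true value
\end{tabular}}
\end{center}

\section{Motor Model and Problem Formulation}

We use the model of \cite{ORT21,YI}, written as in \cite[Eq.~(5)]{ORT21}:
\begin{equation}\label{model}
\dot\lambda=\bu,\qquad \bx:=\lambda-L_q\bi=r\,\bc(\theta),\qquad r:=\psi_m+\bw^\top\bc(\theta).
\end{equation}
Here $\bx$ is the active flux and $r$ is its $d$-axis component. When $r>0$ we have $\theta={\rm atan2}(\bx_2,\bx_1)$ modulo $2\pi$. Angle errors are always measured on the circle. We also use the signal
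$$
\bz:=\lambda-L_s\bi=\bx-\tfrac12\bw .
$$
A {\em trajectory} is a solution of \eqref{model} on $[0,\infty)$ with $\bi$ and $\theta$ continuous and $\bv$ measurable and locally bounded. As in \cite{YI}, the parameters are known and no mechanical equation is imposed.

\medskip
\noindent{\bf Observer Design Problem.} Find a dynamical system driven by $(\bv,\bi)$ whose output $\hat\bx$ satisfies $\hat\bx(t)-\bx(t)\to0$ exponentially, whatever the initial states of the motor and of the observer.

\medskip
The regressor of \cite{ORT21,YI} is, up to an exponentially decaying term,
$$
\Phi=\frac{2\alpha p}{p+\alpha}[\bz],\qquad p:=\frac{d}{dt},\quad\alpha>0 .
$$
Proposition~1 of \cite{YI} states that the observer given there solves the problem for all sufficiently small $\alpha$, under the following hypotheses.\footnote{All our comments on \cite{YI} refer to the arXiv version of October 2022.}
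\begin{itemize}
\item[\bf H1] $\Phi$ is bounded and PE.
\item[\bf H2] $\bi,\bv,\lambda$ are bounded and $|\bx|\ge x_{\min}>0$.
\item[\bf H3] $|L_0\bi|<\psi_m$.
\end{itemize}

\section{Assumptions and Preliminary Results}

Our first result uses the following two assumptions in place of H1--H3.

\begin{assumption}[Turning rotor]\label{as:turn}
The angle $\theta$ is Lipschitz with constant $\omega_{\max}$, and there is $T>0$ such that
$$
\max_{[t,t+T]}\theta-\min_{[t,t+T]}\theta\ge2\pi,\qquad\forall t\ge0 .
$$
\end{assumption}

\begin{assumption}[Bounded current and positive active flux]\label{as:pos}
There are constants $i_{\max}$ and $x_{\min}>0$ such that $|\bi|\le i_{\max}$ and $r\ge x_{\min}$.
\end{assumption}

\begin{remark}
{\bf (i)} Assumption~\ref{as:turn} allows stops and speed reversals. The observer uses none of the constants $T,\omega_{\max},i_{\max},x_{\min}$.

\noindent{\bf (ii)} Assumption~\ref{as:pos} follows from H2 and H3, and is strictly weaker. For example, if $L_d\le L_q$ and the $d$-axis current is nonpositive, then $r\ge\psi_m$ for any current amplitude. The assumption implies $|\lambda|\le\lambda_{\max}:=\psi_m+(L_q+|L_0|)i_{\max}$.
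\end{remark}

\subsection{An exact regression}

For $\bw\in\rea^2$ define the polynomial
\begin{equation}\label{P}
P_\bw(y):=(y^\top y-\bw^\top y)^2-\psi_m^2\,y^\top y .
\end{equation}
For a unit vector $\bc$ and $\sigma\in\rea$,
\begin{equation}\label{ray}
P_\bw(\sigma\bc)=\sigma^2\big[(\sigma-\bw^\top\bc)^2-\psi_m^2\big].
\end{equation}
Hence $P_\bw(\bx)=0$ along every trajectory.

Let $\ell=(\ell_1,\ell_2)$ be a free variable standing for a candidate flux, and put $\xi:=\ell_1+\jj\ell_2$ and $\zeta:=\ell_1-\jj\ell_2$, so that $\com[\ell]=\com[\xi,\zeta]$. Let $\cP_{k,n}$ be the space of complex polynomials of degree at most $k$ in $\xi$ and at most $n$ in $\zeta$; it is $\{0\}$ if an index is negative. Set $\cR_n:=\cP_{n,n}\cap\rea[\ell]$. Then $\cP_{n,n}=\cR_n\oplus\jj\cR_n$, the space $\cR_n$ has dimension $(n+1)^2$, and it is invariant under translation and differentiation. A basis of $\cR_2$ is
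$$
m(\ell):=\col\big(1,\ \ell_1,\ \ell_2,\ \ell_1^2,\ \ell_1\ell_2,\ \ell_2^2,\ \ell_1|\ell|^2,\ \ell_2|\ell|^2,\ |\ell|^4\big).
$$
A basis of $\cR_4$ consists of the constant $1$ and the $24$ polynomials
$$
\re(\xi^k\zeta^n)\quad(0\le n\le k\le4,\ k\ge1),\qquad \im(\xi^k\zeta^n)\quad(0\le n<k\le4).
$$
We list the latter as $\Theta(\ell)\in\rea^{24}$, starting with $\Theta_1=\ell_1$ and $\Theta_2=\ell_2$.

Matching coefficients in the identities
\begin{equation}\label{defs}
\begin{gathered}
\phi(\bi)^\top m(\ell)=P_{L_0\bi}(\ell-L_q\bi),\qquad
A(\bu)\,m(\ell)=\frac{\partial m}{\partial\ell}(\ell)\,\bu,\\
m(\ell)m(\ell)^\top=B_0+\sum_{k=1}^{24}\Theta_k(\ell)B_k
\end{gathered}
\end{equation}
defines a vector $\phi(\bi)\in\rea^9$, a $9\times9$ matrix $A(\bu)$ linear in $\bu$, and constant symmetric $9\times9$ matrices $B_0,\dots,B_{24}$. The matrices $A(\bu)$ commute with one another and satisfy $A(\bu)^5=0$. Taylor's formula gives $m(\ell+\bu)=e^{A(\bu)}m(\ell)$.

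For $a>0$ consider the filter with symmetric state $G\in\rea^{9\times9}$,
\begin{equation}\label{filter}
\dot G=-aG-A(\bu)^\top G-GA(\bu)+a\,\phi(\bi)\phi(\bi)^\top .
\end{equation}
From $G$ we compute $Q\in\rea^{24\times24}$, $Y\in\rea^{24}$, $\Delta\in\rea$ and $\cY\in\rea^2$ by
\begin{equation}\label{QY}
Q_{kn}:=\tr(B_kGB_n),\quad Y_k:=-\tr(B_kGB_0),\quad \Delta:=\det Q,\quad \cY:=[\,I_2\ \ 0\,]\adj(Q)\,Y .
\end{equation}

\begin{lemma}\label{lem:reg}
Consider any trajectory, and let $\varphi_{t,s}\in\rea^9$ be the coefficient vector, in the basis $m$, of
\begin{equation}\label{fts}
f_{t,s}(\ell):=P_{\bw(s)}\big(\bx(s)+\ell-\lambda(t)\big).
\end{equation}
If $G(0)=0$, then for all $t\ge0$
\begin{equation}\label{gram}
G(t)=a\int_0^te^{-a(t-s)}\varphi_{t,s}\varphi_{t,s}^\top\,ds,\qquad Y=Q\,\Theta(\lambda),\qquad \cY=\Delta\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Put $W(t,s):=\exp\big(-A(\int_s^t\bu)\big)$. Since $\partial_tW=-WA(\bu(t))$, the solution of \eqref{filter} is
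\begin{equation}\label{voc}
G(t)=e^{-at}W(t,0)^\top G(0)W(t,0)+a\int_0^te^{-a(t-s)}W(t,s)^\top\phi(\bi(s))\phi(\bi(s))^\top W(t,s)\,ds .
\end{equation}
We have $\phi(\bi(s))^\top W(t,s)m(\ell)=\phi(\bi(s))^\top m\big(\ell-\lambda(t)+\lambda(s)\big)=f_{t,s}(\ell)$, which proves the first identity. Since $f_{t,s}(\lambda(t))=0$, it follows that $Gm(\lambda)=0$. Hence $\tr\big(B_kGm(\lambda)m(\lambda)^\top\big)=0$ for each $k$, which is the second identity. Multiplying it by $\adj(Q)$ gives the third.
\end{proof}

\subsection{Two lemmas on the quartic constraint}

Say that $f\in\cR_2$ has {\em centre} $\nu\in\rea^2$ if $f-|\ell-\nu|^4\in\cR_1=\spn\{1,\ell_1,\ell_2,|\ell|^2\}$. Since $|y|^2-\bw^\top y=|y-\bw/2|^2-|\bw|^2/4$, the polynomial $P_\bw$ has centre $\bw/2$. Therefore $f_{t,s}$ has centre $\lambda(t)-\bz(s)$.

\begin{lemma}\label{lem:alg}
Let $\cF\subset\cR_2$ be a family of polynomials, each having a centre, with a common zero. Let $\cI$ be the ideal of $\rea[\ell]$ generated by $\cF$.
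\begin{itemize}
\item[(a)] If at least two different centres occur, then $\cI\cap\cR_4=\spn\{fg:f\in\cF,\ g\in\cR_2\}$.
\item[(b)] If at least three different centres occur, then $\cR_2+\cI=\rea[\ell]$ and $\dim\rea[\ell]/\cI\le7$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove the statements over $\com$, for the ideal $\cI_\com=\cI\oplus\jj\cI$ and with $\cP_{n,n}$ in place of $\cR_n$. The real statements follow by taking real parts.

Identify centres with complex numbers. A polynomial with centre $\nu$ lies in $(\xi-\nu)^2(\zeta-\bar\nu)^2+\cP_{1,1}$. Its coefficient of $\xi^2$ is thus $(\zeta-\bar\nu)^2$, and its coefficient of $\zeta^2$ is $(\xi-\nu)^2$. Fix $f_1,f_2\in\cF$ with centres $\nu_1\ne\nu_2$. Let $\cJ$ be the ideal they generate in $\com[\xi,\zeta]$, and let $\cA:=\com[\xi,\zeta]/\cJ$.

{\em Step 1: degree bounds.} Suppose that $k,n\ge3$, or that one of $k,n$ equals $3$ and the other is nonnegative. We claim that if $g=h_1f_1+h_2f_2\in\cP_{k,n}$, then subtracting a polynomial multiple of $(f_2,-f_1)$ from $(h_1,h_2)$ achieves
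\begin{equation}\label{deg}
h_1,h_2\in\cP_{k-2,n-2}.
\end{equation}
Assume $k\ge3$, and let $d$ be the $\xi$-degree of the pair $(h_1,h_2)$. If $d>k-2$, then $d\ge2$ and the coefficient of $\xi^{d+2}$ in $g$ vanishes. The polynomials $(\zeta-\bar\nu_1)^2$ and $(\zeta-\bar\nu_2)^2$ are coprime, so the coefficient of $\xi^d$ in the pair has the form
$$
h(\zeta)\,\big((\zeta-\bar\nu_2)^2,\,-(\zeta-\bar\nu_1)^2\big).
$$
Subtracting $h(\zeta)\xi^{d-2}(f_2,-f_1)$ lowers the $\xi$-degree and does not raise the $\zeta$-degree. Repeating this, we reach $d\le k-2$. If $n\ge3$, the same procedure with the variables exchanged gives \eqref{deg}.

If $k=3$ and $n\ge0$ is arbitrary, we have reached $d\le1$. Suppose the pair is nonzero and has $\zeta$-degree $d'>n-2$. By the same coprimality argument, its coefficient of $\zeta^{d'}$ is a nonzero polynomial multiple of $\big((\xi-\nu_2)^2,-(\xi-\nu_1)^2\big)$. This contradicts $d\le1$. The case $n=3$ is symmetric, and the claim is proved.

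{\em Step 2: dimensions.} Taking $g=0$ and $(k,n)=(3,0)$ shows that every solution of $h_1f_1+h_2f_2=0$ is a multiple of $(f_2,-f_1)$. The solutions with entries in $\cP_{n-2,n-2}$ are then the multiples by elements of $\cP_{n-4,n-4}$. For every $n\ge3$, the image of $\cP_{n,n}$ in $\cA$ therefore has dimension
$$
(n+1)^2-2(n-1)^2+(n-3)^2=8 .
$$
So $\dim\cA=8$.

If $g\in\cJ\cap\cP_{2,2}$, Step~1 with $(k,n)=(3,2)$ gives $h_1,h_2\in\cP_{1,0}$. The coefficient of $\xi^3$ in $g$ vanishes, which forces $h_1$ and $h_2$ to be constants. Hence
\begin{equation}\label{J22}
\cJ\cap\cP_{2,2}=\spn\{f_1,f_2\},
\end{equation}
and the image $\cH$ of $\cP_{2,2}$ in $\cA$ has dimension $7$.

{\em Step 3: $\cH+\cK=\cA$ for every nonzero ideal $\cK$ of $\cA$.} Otherwise $\cK\subset\cH$, because $\cH$ is a hyperplane. Multiplication by $\xi$ and multiplication by $\zeta$ commute on $\cK$, so they have a common eigenvector. That is, there are $g\in\cP_{2,2}\setminus\cJ$ and $\xi_0,\zeta_0\in\com$ with $(\xi-\xi_0)g\in\cJ$ and $(\zeta-\zeta_0)g\in\cJ$. By Step~1 with $(k,n)=(3,2)$, there are constants $b_1,\dots,b_4$ such that
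$$
(\xi-\xi_0)g=(\xi-\xi_0)(b_1f_1+b_2f_2)+b_3f_1+b_4f_2 .
$$
Then $g':=g-b_1f_1-b_2f_2$ satisfies $(\xi-\xi_0)g'\in\cP_{2,2}$, so $g'\in\cP_{1,2}$. Consequently $(\zeta-\zeta_0)g'\in\cJ\cap\cP_{1,3}$, and this space is $\{0\}$ by Step~1. So $g'=0$ and $g\in\cJ$, a contradiction.

{\em Step 4: conclusion.} Let $f\in\cF$. Since $f,f_1,f_2$ have a common zero, $f$ is not invertible in $\cA$. As $\cA$ is finite dimensional, the annihilator of $f$ is a nonzero ideal, and Step~3 gives $f\cA=f\cH$. Therefore
$$
\cI_\com=\spn\{fg:f\in\cF,\ g\in\cP_{2,2}\}+\cJ .
$$
The first summand lies in $\cP_{4,4}$, and $\cJ\cap\cP_{4,4}=f_1\cP_{2,2}+f_2\cP_{2,2}$ by Step~1. This proves (a).

Now let $f_3\in\cF$ have a third centre $\nu_3$. The three polynomials $(\zeta-\bar\nu_k)^2$ are linearly independent, so $f_3\notin\cJ$ by \eqref{J22}. Thus $\cI_\com/\cJ$ is a nonzero ideal of $\cA$, and (b) follows from Steps~2 and~3.
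\end{proof}

The next lemma is where rotation enters. The current may depend on the angle in a completely arbitrary way.

\begin{lemma}\label{lem:turn}
Fix $\lambda_0\in\rea^2$. For each unit vector $\bc$ choose any $\bw_\bc\in\rea^2$ with $r_\bc:=\psi_m+\bw_\bc^\top\bc>0$, and set $f_\bc(\ell):=P_{\bw_\bc}(r_\bc\bc+\ell-\lambda_0)$. Then
$$
\spn\{f_\bc\,g:|\bc|=1,\ g\in\cR_2\}=\{g\in\cR_4:g(\lambda_0)=0\}.
$$
\end{lemma}

\begin{proof}
The centre of $f_\bc$ is $\nu_\bc=\lambda_0-r_\bc\bc+\bw_\bc/2$. It satisfies $\bc^\top(\nu_\bc-\lambda_0)=-(r_\bc+\psi_m)/2<0$, so $\nu_\bc\ne\nu_{-\bc}$. All the $f_\bc$ vanish at $\lambda_0$. By Lemma~\ref{lem:alg}(a), it suffices to prove that the complex ideal $\cI_\com$ they generate is the maximal ideal $\mathfrak m$ of $\lambda_0$.

From \eqref{ray},
\begin{equation}\label{radial}
f_\bc(\lambda_0+\sigma\bc)=\sigma(\sigma+2\psi_m)(\sigma+r_\bc)^2 .
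\end{equation}
This is positive for $\sigma>0$, so $\lambda_0$ is the only real common zero.

Suppose that $\lambda_0+e'+\jj e''$ is a common zero, with $e',e''\in\rea^2$ and $e''\ne0$. Choose the unit vector $\bc$ such that $e''=b\bc$ for some real $b\ne0$ and $\bc^\top e'\ge0$. Put $y:=r_\bc\bc+e'+\jj e''$. By \eqref{P},
$$
y^\top y-\bw_\bc^\top y=\psi_mS\qquad\text{for some $S\in\com$ with } S^2=y^\top y .
$$
The imaginary part of the left-hand side is $b\,(r_\bc+\psi_m+2\bc^\top e')$, whose modulus exceeds $\psi_m|b|$. On the other hand, $|y^\top y|\le|\re y|^2+|\im y|^2$, so
$$
2(\im S)^2=|y^\top y|-\re(y^\top y)\le2|\im y|^2=2b^2 .
$$
This is a contradiction. Hence $\lambda_0$ is the only common zero in $\com^2$, and Hilbert's Nullstellensatz gives $\mathfrak m^N\subset\cI_\com$ for some $N$.

Finally, \eqref{radial} gives $\bc^\top\nabla f_\bc(\lambda_0)=2\psi_mr_\bc^2\ne0$. No unit vector is orthogonal to all these gradients, so they span $\rea^2$, and $\mathfrak m=\cI_\com+\mathfrak m^2$. Iterating this identity yields $\mathfrak m=\cI_\com+\mathfrak m^N=\cI_\com$.
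\end{proof}

\section{Main Results}

\subsection{An observer with unrestricted gains}

\noindent{\em Flux and position observer.} Let $G$ be generated by \eqref{filter}, let $\Delta$ and $\cY$ be given by \eqref{QY}, and set
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat\lambda}&=\bv-R\bi+E, &\qquad E&=\gamma\,\frac{\Delta\,(\cY-\Delta\hat\lambda)}{\max\{\Delta^2,\epsilon^2\}},\\
\hat\bx&=\hat\lambda-L_q\bi, & \hat\theta&={\rm atan2}(\hat\bx_2,\hat\bx_1).
\end{aligned}
\end{equation}
The tuning parameters are $a,\gamma,\epsilon>0$.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:turn} and~\ref{as:pos} hold. There is $\delta>0$, depending only on $L_d,L_q,\psi_m,i_{\max}$ and $x_{\min}$, such that the following statements hold for all $a,\gamma,\epsilon>0$, with
$$
q:=\frac{a\,e^{-aT}\delta}{\omega_{\max}},\qquad\kappa_0:=\min\Big\{1,\frac{q^{48}}{\epsilon^2}\Big\}.
$$
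\begin{itemize}
\item[(i)] If $G(0)=0$, then $|\tilde\bx|$ is nonincreasing, and for all $t\ge T$
$$
Q(t)\ge qI_{24},\qquad\lambda(t)=\frac{\cY(t)}{\Delta(t)},\qquad|\tilde\bx(t)|\le e^{-\gamma\kappa_0(t-T)}|\tilde\bx(0)| .
$$
\item[(ii)] For every symmetric $G(0)$ and every $\hat\lambda(0)$, the observer state is bounded and
$$
|\tilde\bx(t)|+|\tilde\theta(t)|=O(e^{-\rho t})\qquad\text{for every }\rho<\min\{a,\gamma\kappa_0\}.
$$
\item[(iii)] There are $d_0,C_0>0$ with the following property. If the observer is run with measurable signals $\bu',\phi'$ in place of $\bu,\phi(\bi)$, and $|\bu'-\bu|$ and $|\phi'-\phi(\bi)|$ never exceed some $d\le d_0$, then $\limsup_{t\to\infty}|\tilde\lambda(t)|\le C_0d$ for all initial conditions of the observer.
\end{itemize}
\end{proposition}

\begin{proof}
Equation \eqref{filter} is linear in $G$ and \eqref{obs} is affine in $\hat\lambda$, so solutions exist for all time.

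{\em Excitation.} Let $G(0)=0$. For $\vartheta\in\rea^{24}$, let $\cL_\vartheta$ be the linear functional on $\cR_4$ with $\cL_\vartheta(1)=0$ and $\cL_\vartheta(\Theta_k)=\vartheta_k$. We apply it entrywise to vectors and matrices. By \eqref{defs}, $N:=\sum_k\vartheta_kB_k=\cL_\vartheta(mm^\top)$, so $N\varphi_{t,s}=\cL_\vartheta(f_{t,s}\,m)$. Lemma~\ref{lem:reg} gives
\begin{equation}\label{quad}
\vartheta^\top Q(t)\vartheta=\tr\big(NG(t)N\big)=a\int_0^te^{-a(t-s)}\big|\cL_\vartheta(f_{t,s}\,m)\big|^2ds .
\end{equation}
For an angle $\beta$ define
$$
K(\beta):=\{\bw:|\bw|\le|L_0|i_{\max},\ \psi_m+\bw^\top\bc(\beta)\ge x_{\min}\},\qquad
\chi(\vartheta,\lambda_0,\beta):=\min_{\bw\in K(\beta)}\big|\cL_\vartheta(f\,m)\big|^2,
$$
where $f(\ell)=P_\bw\big((\psi_m+\bw^\top\bc(\beta))\bc(\beta)+\ell-\lambda_0\big)$. The set $K(\beta)$ is a fixed nonempty compact set rotated by $\beta$. Hence $\chi$ is continuous, and it is $2\pi$-periodic in $\beta$.

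Suppose that $\chi(\vartheta,\lambda_0,\cdot)\equiv0$, and choose a minimizer $\bw$ for each angle in $[0,2\pi)$. By Lemma~\ref{lem:turn}, $\cL_\vartheta$ vanishes on every element of $\cR_4$ that is zero at $\lambda_0$. It also vanishes on constants, so $\vartheta=0$. By continuity and compactness,
$$
\delta:=\min_{|\vartheta|=1,\ |\lambda_0|\le\lambda_{\max}}\ \int_0^{2\pi}\chi(\vartheta,\lambda_0,\beta)\,d\beta>0 .
$$
Let $t\ge T$ and $|\vartheta|=1$. By Assumption~\ref{as:turn} there are $s_1<s_2$ in $[t-T,t]$ with $|\theta(s_2)-\theta(s_1)|=2\pi$. By Assumption~\ref{as:pos}, $\bw(s)\in K(\theta(s))$ for all $s$. Since $|\dot\theta|\le\omega_{\max}$, equation \eqref{quad} gives
$$
\vartheta^\top Q(t)\vartheta\ge ae^{-aT}\int_{s_1}^{s_2}\chi\big(\vartheta,\lambda(t),\theta(s)\big)ds
\ge\frac{ae^{-aT}}{\omega_{\max}}\Big|\int_{s_1}^{s_2}\chi\big(\vartheta,\lambda(t),\theta(s)\big)\dot\theta(s)\,ds\Big|\ge q .
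$$
Thus $Q(t)\ge qI_{24}$ and $\Delta(t)\ge q^{24}$.

{\em Error equation.} For any $G(0)$, the error $\tilde\bx=\tilde\lambda$ obeys
\begin{equation}\label{err}
\dot{\tilde\lambda}=-\gamma\kappa(G)\tilde\lambda+\gamma\eta(G,\lambda),\qquad
\kappa:=\frac{\Delta^2}{\max\{\Delta^2,\epsilon^2\}},\quad
\eta:=\frac{\Delta(\cY-\Delta\lambda)}{\max\{\Delta^2,\epsilon^2\}} .
\end{equation}
The maps $\kappa$ and $\eta$ are locally Lipschitz. Let $G^0$ be the solution of \eqref{filter} with $G^0(0)=0$. By Lemma~\ref{lem:reg}, $\eta(G^0,\lambda)\equiv0$. Moreover $\kappa(G^0(t))\ge0$ for all $t$, and $\kappa(G^0(t))\ge\kappa_0$ for $t\ge T$. Together with \eqref{gram}, this proves (i).

{\em Proof of (ii).} Below, $C$ denotes various constants. Since $\int_s^t\bu=\lambda(t)-\lambda(s)$ is bounded, so is $W$. By \eqref{voc}, $G^0$ is bounded and $|G-G^0|\le Ce^{-at}$. Hence
$$
|\eta(G(t),\lambda(t))|\le Ce^{-at},\qquad\int_s^t\kappa(G)\ge\kappa_0(t-s)-C .
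$$
Variation of constants in \eqref{err} gives
$$
|\tilde\lambda(t)|\le Ce^{-\gamma\kappa_0t}+C\int_0^te^{-\gamma\kappa_0(t-s)}e^{-as}ds=O(e^{-\rho t}).
$$
If $|\tilde\bx|<|\bx|$, then $|\tilde\theta|\le\arcsin(|\tilde\bx|/|\bx|)$, and in any case $|\tilde\theta|\le\pi$. So $|\tilde\theta|\le\pi|\tilde\bx|/x_{\min}$, which completes (ii).

{\em Proof of (iii).} The case $d=0$ is (ii), so let $0<d\le1$. Formula \eqref{voc} holds with $\phi'$ and $W'(t,s):=\exp(-A(\int_s^t\bu'))$. The matrix $W'$ is a polynomial of degree at most four in $\int_s^t\bu'$. This integral differs from the bounded vector $\lambda(t)-\lambda(s)$ by at most $d(t-s)$. Hence $|W'-W|\le Cd(1+t-s)^4$, and
$$
|G(t)-G^0(t)|\le C_1d+C_1|G(0)|(1+t)^8e^{-at},
$$
where $C_1$ depends neither on $d$ nor on the initial state of the observer. For large $t$ the right-hand side is at most $2C_1d$. If $d_0$ is small enough, local Lipschitz continuity then gives $\kappa(G)\ge\kappa_0/2$ and $|\eta(G,\lambda)|\le C_2d$ for large $t$, with $C_2$ uniform in the same sense. The error equation is now \eqref{err} with the added term $\bu'-\bu$. Therefore $\limsup_{t\to\infty}|\tilde\lambda|\le2(1+\gamma C_2)d/(\gamma\kappa_0)$.
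\end{proof}

\begin{remark}
{\bf (i)} The constant $\kappa_0$ does not depend on $\gamma$. Any rate $\rho$ is obtained by choosing first $a>\rho$ and then $\gamma>\rho/\kappa_0$. We have no explicit value of $\delta$. However, if $G(0)=0$, the error decays at exactly the rate $\gamma$ whenever $\Delta\ge\epsilon$, and this can be checked online.

\noindent{\bf (ii)} The vector $\phi$ is polynomial in $\bi$ and in the motor parameters. Statement (iii) of the proposition therefore covers small bounded noise, sensor offsets, and small errors in $R,L_d,L_q,\psi_m$. In particular, a small voltage offset causes no drift.

\noindent{\bf (iii)} The observer is larger than that of \cite{YI}. It has $45+2$ states, and evaluating $E$ involves a symmetric linear system of order $24$.
\end{remark}

\begin{remark}\label{rem:rank}
The equation $\phi(\bi)^\top m(\lambda)=0$ is already linear in eight unknown monomials, and determining them from it requires ${\rm rank}\,G=8$. If the $d$- and $q$-axis currents are constant, then $f_{t,s}(\lambda(t)+e)$ is a fixed element of $\cR_2$ evaluated at $e$ rotated by $-\theta(s)$. It is a trigonometric polynomial of degree at most two in $\theta(s)$, so \eqref{gram} gives ${\rm rank}\,G\le5$ at every speed. The direct overparameterization of \cite[Section~4]{YI27}, applied to this constraint, is thus not exciting. Multiplication by $m(\lambda)$ removes the deficiency.
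\end{remark}

\subsection{Exact reconstruction without full turns}

We now drop Assumptions~\ref{as:turn} and~\ref{as:pos} and return to the hypotheses of \cite{YI}. The filter \eqref{filter} is unchanged, but we also use the fact that $mm^\top$ is positive semidefinite. Put $M(\vartheta):=B_0+\sum_k\vartheta_kB_k$ and define the convex set
\begin{equation}\label{lmi}
\Lambda(t):=\big\{\col(\vartheta_1,\vartheta_2):\ \vartheta\in\rea^{24},\ M(\vartheta)\ge0,\ G(t)M(\vartheta)=0\big\}.
\end{equation}
If $G(0)=0$, the choice $\vartheta=\Theta(\lambda(t))$ shows that $\lambda(t)\in\Lambda(t)$ for all $t$.

\begin{proposition}\label{prop:lmi}
Consider a trajectory satisfying H3, and H1 for some $\alpha>0$. Let $a>0$ and $G(0)=0$. Let $\cS$ be the set of fluxes $\lambda'(\cdot)$ of all trajectories with the same $(\bv,\bi)$ on $[0,\infty)$. Then $\cS$ has at most seven elements, and there is a finite $t_0$, depending on the trajectory, such that
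$$
\Lambda(t)=\conv\{\lambda'(t):\lambda'\in\cS\},\qquad\forall t\ge t_0 .
$$
Consequently, exactly one of the following holds.
\begin{itemize}
\item[(i)] $\cS=\{\lambda\}$. Then every estimate $\hat\lambda(t)\in\Lambda(t)$ equals $\lambda(t)$ for all $t\ge t_0$.
\item[(ii)] $\cS\ne\{\lambda\}$. Then no observer converges on all the trajectories that produce these measurements.
\end{itemize}
\end{proposition}

\begin{proof}
If $\bc_0^\top\bz$ were constant for some $\bc_0\ne0$, then $\bc_0^\top\Phi\to0$, contrary to H1. So $\bz$ does not stay on a line. Define
$$
\cE:=\{e\in\rea^2:P_{\bw(s)}(\bx(s)+e)=0\ \text{ for all }s\ge0\}.
$$

We first show that $\cS=\{\lambda+e:e\in\cE\}$. Every element of $\cS$ differs from $\lambda$ by a constant and satisfies the constraint, which gives one inclusion. Conversely, let $e\in\cE$ and $y(s):=\bx(s)+e$. If $y(s)\ne0$, then \eqref{ray} and H3 give
\begin{equation}\label{branch}
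|y|=\psi_m+\bw^\top y/|y|\ge\psi_m-|\bw|>0 .
\end{equation}
By continuity, the set $\{s:y(s)=0\}$ is therefore open as well as closed. If it were all of $[0,\infty)$, then $\bx$ would be constant. Since $r>0$ by H3, so would be $r$, $\bc(\theta)$ and $\bc(\theta)^\top\bz=(r+\psi_m)/2$, which is impossible. So $y$ never vanishes and has a continuous argument $\theta'$. By \eqref{branch}, $(\lambda+e,\theta')$ solves \eqref{model} with the same $(\bv,\bi)$.

The span of the polynomials $e\mapsto P_{\bw(s)}(\bx(s)+e)$, $s\le t$, is nondecreasing in $t$ and has dimension at most nine. It is therefore constant from some time $t_0>0$ on. Enlarge $t_0$ so that $\bz$ takes three different values on $[0,t_0]$, and fix $t\ge t_0$. The family $\cF:=\{f_{t,s}:0\le s\le t\}$ has at least three centres, and its set of real common zeros is $\lambda(t)+\cE$. Let $\cI$ be the ideal it generates. Evaluations at distinct common zeros are linearly independent functionals on $\rea[\ell]/\cI$. By Lemma~\ref{lem:alg}(b), $\cE$ has at most seven elements.

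For each $e\in\cE$, the vector $\vartheta=\Theta(\lambda(t)+e)$ satisfies the constraints in \eqref{lmi}, by \eqref{gram}. Hence $\Lambda(t)\supset\conv(\lambda(t)+\cE)$.

For the opposite inclusion, let $\vartheta$ satisfy these constraints. Define a linear functional $\cL$ on $\cR_4$ by $\cL(1)=1$ and $\cL(\Theta_k)=\vartheta_k$, so that $M:=M(\vartheta)=\cL(mm^\top)$. From $\tr(MGM)=0$, \eqref{gram} and continuity in $s$, we get $\cL(f_{t,s}\,m)=M\varphi_{t,s}=0$ for all $s\le t$. By Lemma~\ref{lem:alg}(a), $\cL$ vanishes on $\cI\cap\cR_4$. By Lemma~\ref{lem:alg}(b), it then defines a functional on $\rea[\ell]/\cI$, and every class has a representative in $\cR_2$. Since $M\ge0$, it follows that $\cL(g^2)\ge0$ for {\em every} real polynomial $g$.

The kernel of the positive semidefinite form $\langle g,h\rangle:=\cL(gh)$ is an ideal containing $\cI$. The quotient by this kernel is a finite-dimensional inner product space. On it, multiplication by $\ell_1$ and by $\ell_2$ are commuting self-adjoint operators $X_1,X_2$, and $\cL(g)=\langle g(X_1,X_2)1,1\rangle$. Diagonalizing them simultaneously gives points $\ell^k\in\rea^2$ and weights $\pi_k>0$ with
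$$
\cL(g)=\sum_k\pi_k\,g(\ell^k)\quad\text{for all }g,\qquad\sum_k\pi_k=1 .
$$
Since $\cL(f^2)=0$ for all $f\in\cF$, each $\ell^k$ lies in $\lambda(t)+\cE$. Thus $\col(\vartheta_1,\vartheta_2)=\sum_k\pi_k\ell^k\in\conv(\lambda(t)+\cE)$.

Statement (i) follows at once. In case (ii), an observer with a given initial state produces the same estimate on two trajectories whose fluxes differ by a nonzero constant, so it cannot converge on both.
\end{proof}

\begin{remark}
Proposition~\ref{prop:lmi} covers every measurement record on which the observer of \cite{YI} is globally convergent under H1--H3. On those records it replaces exponential convergence by exact reconstruction in finite time, for any filter bandwidth. It assumes exact data, and we claim no robustness for \eqref{lmi}.
\end{remark}

\section{Counterexamples and Sharpness}

The first example below is the magnet polarity ambiguity, which is well known in the signal injection literature. The others deform it into pairs of indistinguishable moving rotors.

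\begin{proposition}\label{prop:ex}
Let $L_0\ne0$. In each of the following classes there are two trajectories with the same $(\bv,\bi)$ whose active fluxes differ by a constant vector of length $2\psi_m$.
\begin{itemize}
\item[(i)] Trajectories satisfying H1--H3 for every $\alpha>0$. The two rotors can be taken both at rest or both moving.
\item[(ii)] For any given $\beta<2\pi$, trajectories satisfying Assumption~\ref{as:pos}, and Assumption~\ref{as:turn} with $\beta$ in place of $2\pi$.
\end{itemize}
Hence no observer converges on all the trajectories of either class.
\end{proposition}

\begin{proof}
We construct smooth periodic signals $\bw$ and $\theta^\pm$ such that $\bx^\pm=(\psi_m+\bw^\top\bc(\theta^\pm))\bc(\theta^\pm)$ satisfy $\bx^+-\bx^-=\col(2\psi_m,0)$. Then $\bi:=\bw/L_0$, $\lambda^\pm:=\bx^\pm+L_q\bi$ and $\bv:=R\bi+\dot\lambda^\pm$ define two bounded trajectories with the same measurements. If $\bz^+$ moves on a circle at constant nonzero speed, so does $\bz^-$. In that case $\Phi$ is a uniformly rotating nonzero vector plus a decaying term, so H1 holds for every $\alpha>0$.

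{\em Rotors at rest.} Take $\theta^+=0$, $\theta^-=\pi$ and $\bw(t)=\frac12\psi_m\bc(t)$. Then
$$
\bx^\pm=\col(\bw_1\pm\psi_m,0),\qquad\bz^\pm=\col(\pm\psi_m,0)+\tfrac12\col(\bw_1,-\bw_2),
$$
and H1--H3 hold.

{\em Moving rotors.} For $(\mu,\tau)\in\rea\times(0,\pi)$ write $D:=\cosh\mu$ and define
$$
\bx^\pm=\psi_m\begin{bmatrix}D\cos\tau\pm1\\ \sinh\mu\,\sin\tau\end{bmatrix},\qquad
\bw=\psi_m\begin{bmatrix}(2D-1)\cos\tau\\[3pt] \tanh(\mu/2)\,\dfrac{D-(2D+1)\cos^2\tau}{\sin\tau}\end{bmatrix}.
$$
We have $|\bx^\pm|=\psi_m(D\pm\cos\tau)>0$. Using $\sinh\mu\,\tanh(\mu/2)=D-1$,
$$
\bw^\top\bx^\pm=\psi_m^2\big[(D\pm\cos\tau)^2-(D\pm\cos\tau)\big]=|\bx^\pm|^2-\psi_m|\bx^\pm| .
$$
So both vectors satisfy the algebraic relation in \eqref{model}, with $r^\pm=|\bx^\pm|$ and with $\theta^\pm$ the argument of $\bx^\pm$. These arguments are smooth functions on the strip, with values in $(-\pi,\pi)$ and $(0,2\pi)$ respectively. Every smooth periodic curve in the strip thus gives two indistinguishable trajectories with bounded speed that satisfy Assumption~\ref{as:pos}.

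At $(\mu,\tau)=(0,\pi/2)$ we have $\bw=0$, $\partial_\mu\bz^+=\psi_m\col(0,\frac34)$ and $\partial_\tau\bz^+=\psi_m\col(-\frac12,0)$. By the inverse function theorem, there is a small loop around this point along which $\bz^+$ describes a circle at constant speed. Then H1--H3 hold. Both rotors move, because $\mu$ changes sign along the loop. This completes (i).

For fixed $\tau$, the pair $(\theta^+,\theta^-)$ tends to $(\tau,\tau)$ as $\mu\to+\infty$, and to $(-\tau,2\pi-\tau)$ as $\mu\to-\infty$. Each angle therefore comes arbitrarily close to both ends of its interval. A smooth periodic curve through four suitable points of the strip makes both angles sweep at least $\beta$ in every period. This proves (ii).
\end{proof}

\begin{remark}
{\bf (i)} By part (i) of the proposition, Proposition~1 of \cite{YI} and Proposition~1 of \cite{ORT21} do not hold as stated when $L_0\ne0$. The proof in \cite{YI} lets $\alpha$ decrease while holding the excitation level fixed. However, $\Phi$ is of order $\alpha$, so that level is at most of order $\alpha^2$. Our examples do not contradict the experiments of \cite{YI}, which were run on a turning rotor.

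\noindent{\bf (ii)} The current bound in part (ii) of the proposition depends on $\beta$. We do not claim that a full turn is necessary when $|L_0\bi|/\psi_m$ is small.
\end{remark}

\section{Conclusion}

We have shown that the flux of an IPMSM satisfies an exact linear regression. It is uniformly excited when the rotor keeps making full electrical turns, with bounded speed, bounded current and a $d$-axis active flux bounded below by a positive constant. The resulting observer converges globally and exponentially for all gains, and it needs neither slow filters nor small anisotropy. Under the hypotheses of \cite{YI}, the same filter and a linear matrix inequality recover the flux whenever the measurements determine it.

The results are theoretical, and we report no simulations or experiments. The numerical conditioning of $Q$, an explicit lower bound for $\delta$, and the case of an unknown magnet flux remain to be studied.

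\end{document}
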